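# Tight Statistical-Query Bounds for Inlier Rate Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The GMD method of Litman, Korman, Bronstein and Avidan estimates the inlier rate of a set of matches by scanning an ε-net of $O(\varepsilon^{-\eta})$ transformations, where η is the number of degrees of freedom. We determine how far this count can be reduced by adaptive algorithms that see the matches through averages, each accurate to one standard error of a sample of size $k$. We assume uniform source points, uniform outliers, and inlier noise of at most $\sqrt p$, where $p$ is the smallest rate to be resolved. We also assume that $pk$ exceeds a constant and that $\varepsilon=p\sqrt k\le1$.

For translations, Euclidean motions, similarities, affinities and homographies, $\Theta(\varepsilon^{-\eta})$ queries are necessary and sufficient, so the net is optimal. For larger families the net can be far from optimal. Once $pk$ exceeds a constant times $p^{-1/2}$, the class of all warps with two bounded derivatives needs $\Theta(\varepsilon^{-8})$ queries, the same order as homographies. For polynomial warps of any fixed degree we determine the complexity on both sides of this threshold. The main tool is an $L^2\to L^8$ inequality for averages over the graphs of homographies.

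## 1. Introduction

Matching feature points between two images produces a mixture of inliers, which follow a common transformation, and outliers, which do not. Litman *et al.* [14] proposed to estimate the proportion of inliers first and to fit the transformation afterwards. Both stages of their method, GMD, read the distribution of match errors at the transformations of an ε-net. For homographies this net has on the order of $\varepsilon^{-8}$ members. The first stage outputs a single number, so one may hope to obtain it from far fewer measurements.

A simple count shows which resolution matters. Suppose that $m=pk$ of $k$ matches are inliers. A band of radius ρ around the true transformation contains these inliers and about $k\rho^2$ outliers, whose number fluctuates by about $\rho\sqrt k$. The inliers therefore stand out when ρ is below

$$\varepsilon=p\sqrt k=\sqrt{pm}. \tag{1}$$

Scanning all bands of this radius takes about $\varepsilon^{-\eta}$ counts.

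This resembles playing twenty questions by naming one candidate at a time. A better player would ask about many candidates at once, and there seems to be room for this, since the $\varepsilon^{-8}$ bands of the homography group overlap heavily in the four-dimensional space of matches. We prove that for the groups considered in [14] no such question exists. For larger families it does exist, and one finds it by looking at a small window of the source image.

| Family | Range | Optimal number of queries |
|---|---|---|
| Translations, Euclidean motions, similarities, affinities, homographies ($\eta=2,3,4,6,8$) | $m\ge1600$ | $\Theta(\varepsilon^{-\eta})$ |
| Warps with two bounded derivatives | $m\ge Cp^{-1/2}$ | $\Theta(\varepsilon^{-8})$ |
| Polynomial warps of degree at most $D$, for $D\ge2$ | $m\ge1600$ | $\Theta\big(\max\{\varepsilon^{-8},\ \max_{2\le d\le D}p^{-N_d}m^{-\sigma_d}\}\big)$ |

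Table 1. **Complexity of inlier rate estimation** in the query model of Section 3.1, for $\varepsilon\le1$ and noise at most $\sqrt p$. Here $N_d=(d+1)(d+2)/2$ and $\sigma_d=d(d+1)(d+2)/3$.

### 1.1. Prior work

**Search over transformations** RANSAC [10] draws about $p^{-n}$ hypotheses when $n$ matches determine a model. Nets of affinities were constructed by Korman *et al.* [13], and nets were applied to inlier rate estimation in [14]. Aiger *et al.* [1] accelerate voting over such grids, obtaining for example time $O(k+\varepsilon^{-4}\log(1/\varepsilon))$ for similarities. Chin *et al.* [4] prove worst-case hardness of consensus maximization as the dimension grows. None of these works gives a lower bound matching the net for a fixed planar group with random outliers.

**Statistical queries** The query model is due to Kearns [12]. Its variance-sensitive form, and the adversary who answers as if there were no signal, come from Feldman *et al.* [9]. The closest lower bound we know is that of Diakonikolas *et al.* [7]. They show that in high-dimensional regression with oblivious contamination, efficient query algorithms need a sample size quadratic in the inverse inlier rate. We work in fixed dimension and determine the number of queries up to a constant factor.

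**Geometric averages** Our change of variables follows the method of Drury [8] and Christ [5] for plane transforms, whose estimates contain the affine case of Proposition 1. Gressman [11] developed the method for general polynomial families, obtaining bounds for indicator functions from a nonconcentration inequality for a Jacobian. Lemmas 5 and 6 are inequalities of that kind, for which we give direct proofs. The window in our upper bounds follows Arias-Castro *et al.* [2], who detect smooth curves in clutter by counting points in short, thin strips.

### 1.2. Contributions

We make three contributions, all in the model of Section 3.1. First, we show that the net of [14] has optimal size for all five groups. For these groups, estimating the rate costs as much as locating the transformation to accuracy $O(\varepsilon)$. Second, we show that above $m\asymp p^{-1/2}$, homographies are as hard as all smooth warps together. Third, we find the full trade-off for polynomial warps, which shows that this threshold has the right order.

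The lower bounds need no complexity assumption. They concern queries, and are not bounds on the running time of arbitrary programs.

## 2. Method

We first describe the estimator that attains the bounds in Table 1.

**Preliminary definitions** The source image is $I_1=[0,1]^2$, and the padded target image is $I_2=[-2,3]^2$, of area 25. A *match* is a pair $(x,y)\in I_1\times I_2$. A *warp* is a $C^2$ map $t:I_1\to[-1,2]^2$. We consider three kinds of families $\mathcal T$ of warps.

- A *classical family* is a compact neighborhood of the identity, consisting of warps, in one of the five groups of Table 1.
- $\mathcal C_L$, for a fixed $L\ge2$, consists of the warps whose coordinates have all first and second partial derivatives bounded in absolute value by $L$.
- $\mathcal P_D$ consists of the warps whose coordinates are polynomials of degree at most $D$.

We write $|A|$ for Lebesgue measure. The positive constants $c,C$, and those in asymptotic notation, depend only on the family.

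### 2.1. Sampling $\mathcal T$ on a window

Let $0<h,\rho\le1$ and $W=[0,h]^2$. A finite set $\mathcal S\subset\mathcal T$ is an *$(h,\rho)$-sample* if every $t\in\mathcal T$ is within $\rho/2$ of some $s\in\mathcal S$, uniformly on $W$. For $h=1$ this is a net in the metric of [14].

**Lemma 1.** *There are $(h,\rho)$-samples of the following sizes:*

*(a) $O(\rho^{-\eta})$ for a classical family;*

*(b) $O(h^{-8})$ for $\mathcal C_L$, when $\rho=Kh^2$ and $K=12(L+1)$;*

*(c) $O\big(\prod_{j=0}^D\max(1,h^j/\rho)^{2(j+1)}\big)$ for $\mathcal P_D$.*

*Proof.* It suffices to cover $\mathcal T$ by that many balls of radius $\rho/4$ in the uniform norm on $W$. We then keep one member of $\mathcal T$ from each ball that meets it.

(a) By compactness, finitely many bounded η-dimensional charts cover $\mathcal T$, and in each of them $t(x)$ is uniformly Lipschitz in the parameters. Take a grid in each chart.

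(b) On $W$, each coordinate of $t$ is within $2Lh^2$ of its linear Taylor polynomial at the origin. Round the two constant terms to multiples of $h^2$ and the four slopes to multiples of $h$. There are $O(h^{-8})$ outcomes, and the total error is at most $\sqrt2(2L+\frac32)h^2\le\rho/4$.

(c) The coefficients of members of $\mathcal P_D$ are bounded, and a monomial of degree $j$ is at most $h^j$ on $W$. Round each of the $2(j+1)$ coefficients of degree $j$ to a multiple of $c\rho/h^j$. □

### 2.2. Estimating the inlier rate

Algorithm 1 finds the fullest band over the window and subtracts the expected contribution of the outliers.

```
input:  window side h; radius ρ; an (h,ρ)-sample S
output: rate estimate p̂; transformation ŝ

1. For each s in S, obtain the fraction v(s) of all matches (x,y)
   that satisfy both x ∈ [0,h]² and |y − s(x)| ≤ ρ.
2. Let ŝ maximize v(s), and set β = πρ²/25.
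3. Return ŝ and p̂ = (v(ŝ)/h² − β)/(1 − β).
```

Algorithm 1: Inlier rate estimation on a window.

## 3. Theoretic Justification

### 3.1. Generative model and queries

A match is drawn as follows. The point $x$ is uniform on $I_1$. With probability $p^\star$ we set $y=t^\star(x)+z$, where $t^\star\in\mathcal T$ and the noise $z$ is independent of $x$, with $|z|\le r^\star\le1$. Otherwise $y$ is uniform on $I_2$.

When $z$ is uniform on a disc, this is the model analyzed in [14], with a uniform source and a padded target. That paper also counts outliers landing in the noise disc as inliers, which amounts to replacing $p^\star$ by $p^\star+(1-p^\star)\pi r^{\star2}/25$.

A *query* is any bounded Borel function φ of a match. An answer $v$ is *legal* if

$$|v-\mathbb E\varphi|\le\sqrt{\operatorname{Var}\varphi/k}. \tag{2}$$

The right side is the standard error of an average over $k$ matches. The error distributions on which GMD is built are the expectations of the queries $\mathbf 1[\,|y-t(x)|\le r\,]$. Robust losses, their gradients, and the normal equations of reweighted least squares are also averages of this kind.

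Fix $p>0$ and $k$, and put $m=pk$ and $\varepsilon=p\sqrt k$. We define $Q(\mathcal T)$ as the least number of queries with which a randomized, adaptive algorithm can output $\hat p$ satisfying

$$|\hat p-p^\star|\le\tfrac1{10}\max(p,p^\star) \tag{3}$$

with probability at least $2/3$. It must do so for every $t^\star\in\mathcal T$, every $p^\star\in[0,1]$, every noise law with $r^\star\le\sqrt p$, and every choice of legal answers.

**Throughout, we assume $m\ge1600$ and $\varepsilon\le1$.** In particular, $p\le1/1600$.

### 3.2. Accuracy of the estimator

Algorithm 1 asks only indicator queries. For such a query with mean μ, we need only the following weakening of (2):

$$|v-\mu|\le\sqrt{\mu/k}+1/k. \tag{4}$$

**Lemma 2.** *Suppose that $r^\star\le\sqrt p$, that $2\sqrt p\le\rho\le\varepsilon h/20$, and that all answers satisfy (4). Then Algorithm 1 achieves (3). If moreover $p^\star\ge p$, then $|\hat s-t^\star|\le3\rho/2$ on at least $7/8$ of the area of $W$.*

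*Proof.* Let $\alpha_s$ be the probability that an inlier with $x\in W$ satisfies $|y-s(x)|\le\rho$. The disc of radius ρ about $s(x)$ lies in $I_2$, so the query for $s$ has mean

$$\mu_s=h^2\big[(1-p^\star)\beta+p^\star\alpha_s\big].$$

Since $r^\star\le\rho/2$, some $s\in\mathcal S$ has $\alpha_s=1$. Hence $\max_s\mu_s/h^2=\beta+(1-\beta)p^\star$.

Put $P=\max(p,p^\star)$ and $k'=kh^2$. The hypotheses give $\rho\le p\sqrt{k'}/20$ and $pk'\ge1600$. As $\sqrt\beta\le\rho/2$,

$$\frac{|v(s)-\mu_s|}{h^2}\le\sqrt{\frac{\beta}{k'}}+\sqrt{\frac P{k'}}+\frac1{k'}\le\frac p{40}+\frac P{40}+\frac p{1600}\le\frac P{16}.$$

Since $1-\beta\ge4/5$, this proves (3). If $p^\star\ge p$, it also gives $p^\star\alpha_{\hat s}\ge p^\star-2p^\star/16$, so $\alpha_{\hat s}\ge7/8$. Finally, an inlier can lie in the band of $\hat s$ only if $|\hat s(x)-t^\star(x)|\le\rho+r^\star$. □

The queries are fixed in advance. By Bernstein's inequality and a union bound, the empirical frequencies of $\lceil2k\ln(6|\mathcal S|)\rceil$ actual matches all satisfy (4) with probability at least $2/3$. The VSTAT$(k)$ oracle of [9] satisfies (4) and permits every answer allowed by (2), so our theorems hold for that oracle too.

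### 3.3. What one query can reveal

Let $\mathbb E_0$ denote expectation when there are no inliers. Given a query φ, put $\psi=\varphi-\mathbb E_0\varphi$ on $I_1\times I_2$ and $\psi=0$ elsewhere. Fix any noise law, and define

$$g(x,y)=\mathbb E_z|\psi(x,y+z)|,\qquad g_t(x)=g(x,t(x)).$$

Norms of $g$ are taken over $I_1\times\mathbb R^2$, and norms of $g_t$ over $I_1$. We say that φ *exposes* $t$ if

$$\|g_t\|_1>\frac{\|g\|_2}{8\varepsilon}\qquad\text{and}\qquad\|g_t\|_2^2<2m\|g_t\|_1^2. \tag{5}$$

The first condition says that the signal exceeds the fluctuation of the outliers. The second says that it exceeds the fluctuation of the inliers themselves.

**Lemma 3.** *Suppose there is a probability distribution on $\mathcal T$ under which every query exposes a set of probability at most κ. Then $Q(\mathcal T)\ge1/(3\kappa)$. This holds even if the algorithm knows the noise law and is promised that $p^\star\in\{p/2,p\}$.*

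*Proof.* Let $t^\star=t$ and $0<p^\star=q\le p$. Let $\mu_1,\mu_2$ be the first two moments of ψ on an inlier. Then $\mathbb E\psi=q\mu_1$. Since $q\le1/2$ and $\mu_1^2\le\mu_2$,

$$\operatorname{Var}\psi=\frac{1-q}{25}\|\psi\|_2^2+q\mu_2-q^2\mu_1^2\ \ge\ \frac{\|\psi\|_2^2}{50}+\frac{q\mu_2}2 .$$

If $\mathbb E_0\varphi$ is not a legal answer, then $kq^2\mu_1^2>\operatorname{Var}\psi$. It follows that $50\varepsilon^2\mu_1^2>\|\psi\|_2^2$ and $2m\mu_1^2>\mu_2$. By Jensen's inequality,

$$|\mu_1|\le\|g_t\|_1,\qquad\|g_t\|_2^2\le\mu_2,\qquad\|g\|_2\le\|\psi\|_2,$$

so φ exposes $t$.

Consider the oracle that returns $\mathbb E_0\varphi$ whenever this is legal, and the true mean otherwise. Fix the random bits of an algorithm that makes at most $Q$ queries, and run it on the answers $\mathbb E_0\varphi$. The queries of this run do not depend on $t$. With probability at least $1-Q\kappa$ over $t$, none of them exposes $t$.

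In that event the algorithm has the same output for $p^\star=p/2$ and for $p^\star=p$, and this output satisfies (3) for at most one of them. Averaging over $t$ and the random bits, the two success probabilities sum to at most $1+Q\kappa$. They must sum to at least $4/3$. □

### 3.4. Averages over graphs of transformations

To apply Lemma 3, we show that no function has a large integral over many graphs. We start with two elementary estimates.

**Lemma 4.** *Let $f\ge0$ be a bounded measurable function on a set of finite measure, with $\|f\|_1>0$. For each $0\le\theta<1$ there is $s>0$ such that*

$$s^\theta\,|\{f>s\}|\ \ge\ \frac{1-\theta}4\cdot\frac{\|f\|_1^{2-\theta}}{\|f\|_2^{2-2\theta}}.$$

*Proof.* Let $\tau=2\|f\|_2^2/\|f\|_1$. Chebyshev's inequality gives $\int_\tau^\infty|\{f>s\}|\,ds\le\|f\|_1/2$. Thus $\int_0^\tau|\{f>s\}|\,ds\ge\|f\|_1/2$. Comparing with $\int_0^\tau s^{-\theta}ds=\tau^{1-\theta}/(1-\theta)$ yields the required $s$. □

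Write $\Delta(x_1,x_2,x_3)=\det(x_2-x_1,x_3-x_1)$.

**Lemma 5.** *Let $A\subset I_1$ have positive measure, let $x_0\in I_1$, and let $x,y$ be independent and uniform on $A$. For every $s>0$,*

$$\Pr\big\{|\Delta(x_0,x,y)|\le s|A|\big\}\le4\sqrt s.$$

*Proof.* Move $x_0$ to the origin and call the probability $F(s)$. For fixed $x$, the event confines $y$ to a strip of width $2s|A|/|x|$. Since $A$ is bounded and $1/|x|$ is locally integrable, $F(s)\le C_As$. Hence $M=\sup_sF(s)/\sqrt s$ is finite.

Let $x'$ be a third independent point of $A$. Conditioning on $y$ and using Cauchy–Schwarz,

$$F(s)^2\le\Pr\big\{|\det(x,y)|\le s|A|\ \text{ and }\ |\det(x',y)|\le s|A|\big\}.$$

Given $x$ and $x'$, this event confines $y$ to a parallelogram of area $4s^2|A|^2/|\det(x,x')|$. Therefore

$$F(s)^2\le\mathbb E\min\Big(1,\frac{4s^2|A|}{|\det(x,x')|}\Big)\le\int_0^1F(4s^2/u)\,du\le4Ms.$$

Thus $M^2\le4M$. □

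Besides the five groups, we use the eight-parameter family of quadratic maps

$$t(x)=Bx+b+(a\cdot x)\,x,\qquad B\in\mathbb R^{2\times2},\quad a,b\in\mathbb R^2. \tag{6}$$

In each family, $dt$ denotes Lebesgue measure on the parameters.

**Proposition 1.** *Let $U$ be a sufficiently small open neighborhood of the identity in one of the five groups, or in the family (6). Let η be its dimension. For every bounded Borel function $g\ge0$ on $I_1\times\mathbb R^2$,*

$$\int_U\|g_t\|_1^\eta\,dt\le C\,\|g\|_2^\eta. \tag{7}$$

*Proof.* For translations, (7) follows from Cauchy–Schwarz in $x$ and Fubini's theorem. We next treat the cases $\eta=2n$ with $n\in\{2,3,4\}$, and leave Euclidean motions to the end.

*Step 1: the evaluation map.* Define

$$J_2=|x_1-x_2|^2,\qquad J_3=\Delta(x_1,x_2,x_3)^2,\qquad J_4=\prod_{1\le i<j<l\le4}|\Delta(x_i,x_j,x_l)|.$$

We claim that whenever $J_n\ne0$, the map $t\mapsto(t(x_1),\dots,t(x_n))$ is injective on $U$, and its Jacobian has absolute value at least $cJ_n$. For similarities and affinities the map is linear, with determinant $\pm J_2$ and $\pm J_3$, respectively.

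The map is linear for the family (6) as well. Let $\lambda_i$ be $(-1)^i$ times the value of Δ on the three points other than $x_i$, taken in order. Then $\sum\lambda_i=0$ and $\sum\lambda_ix_i=0$. Replace the output $t(x_4)$ by $\sum_i\lambda_it(x_i)/\lambda_4$, which preserves the determinant. The new output equals $Ga/\lambda_4$, where

$$G=\sum_i\lambda_ix_ix_i^{\mathsf T}.$$

The matrix is now block triangular, and its affine block has determinant $\pm\lambda_4^2$. The full determinant is therefore $\pm\det G$. Translating all four points does not change $G$, so we may take $x_4=0$. By the Cauchy–Binet formula,

$$\det G=\sum_{i<j\le3}\lambda_i\lambda_j\det(x_i,x_j)^2=\lambda_1\lambda_2\lambda_3(\lambda_1+\lambda_2+\lambda_3)=-\lambda_1\lambda_2\lambda_3\lambda_4 .$$

Its absolute value is $J_4$.

Now let $t(x)=(Bx+b)/(1+a\cdot x)$ be a homography with matrix $H$, and put $y_i=t(x_i)$. Four points in general position determine a homography, which gives injectivity. A variation $\dot H=XH$ moves $y=t(x)$ with velocity $B'y+b'+(a'\cdot y)y$, where $(B',b',a')$ are linear coordinates of $X$ modulo scalar matrices. The map $(\dot B,\dot b,\dot a)\mapsto(B',b',a')$ is invertible at the identity, and hence uniformly invertible on $U$. By the computation for (6), the Jacobian is at least $cJ_4(y_1,\dots,y_4)$. Finally,

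$$\Delta(y_i,y_j,y_l)=\frac{\det H\cdot\Delta(x_i,x_j,x_l)}{(1+a\cdot x_i)(1+a\cdot x_j)(1+a\cdot x_l)},$$

so $J_4(y_1,\dots,y_4)\ge cJ_4(x_1,\dots,x_4)$. This proves the claim.

*Step 2: change of variables.* For a bounded $f\ge0$ on $I_1$, put

$$\mathcal I(f)=\int_{I_1^n}J_n(x_1,\dots,x_n)\prod_{i=1}^nf(x_i)^2\,dx_1\cdots dx_n.$$

Fix $x_1,\dots,x_n$, substitute $y_i=t(x_i)$ using Step 1, and then integrate over the $x_i$. This gives

$$\int_U\mathcal I(g_t)\,dt\le C\|g\|_2^{2n}. \tag{8}$$

*Step 3: a reverse inequality.* For every $x_1\in I_1$ and every measurable $A\subset I_1$, we have

$$\int_{A^{n-1}}J_n\,dx_2\cdots dx_n\ge c|A|^{2n-1}. \tag{9}$$

To see this, assume $|A|>0$ and recall that $|A|\le1$.

- For $n=2$, at least half of $A$ lies outside the disc of area $|A|/2$ about $x_1$. The integral is at least $c|A|^2$.
- For $n=3$, Lemma 5 shows that $|\Delta|>2^{-10}|A|$ with probability at least $7/8$. The integral is at least $c|A|^4$.
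- For $n=4$, each of the four triangles has at least two vertices that are uniform on $A$. Condition on its remaining vertex and apply Lemma 5. With probability at least $1/2$, all four factors of $J_4$ exceed $2^{-10}|A|$. The integral is at least $c|A|^7$.

Apply (9) to $A=\{f>s\}$, and integrate $x_1$ over all of $I_1$. For every $s>0$ we get

$$\mathcal I(f)\ge c\,\|f\|_2^2\;s^{2n-2}\,|\{f>s\}|^{2n-1}.$$

If $\|f\|_1>0$, Lemma 4 with $\theta=(2n-2)/(2n-1)$ provides $s$ with

$$s^{2n-2}|\{f>s\}|^{2n-1}\ge c\,\|f\|_1^{2n}/\|f\|_2^2 .$$

The $L^2$ norms cancel, leaving $\mathcal I(f)\ge c\|f\|_1^{2n}$. Together with (8), this proves (7).

*Step 4: Euclidean motions.* In complex notation, write $t(x)=e^{i\omega}x+b$ with $|\omega|<1$, and identify $t$ with $(\omega,b)\in\mathbb R^3$. For $F\ge0$ supported in $U$, set $F^\sharp(x,y)=\int F(\omega,y-e^{i\omega}x)\,d\omega$. Then

$$\int F(t)\,\|g_t\|_1\,dt=\int_{I_1\times\mathbb R^2}gF^\sharp\le\|g\|_2\,\|F^\sharp\|_2 .$$

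Expand $\|F^\sharp\|_2^2$ as an integral over $\omega,\omega',x,y$, and substitute $b=y-e^{i\omega}x$ and $b'=y-e^{i\omega'}x$. The Jacobian is $|e^{i\omega}-e^{i\omega'}|^2$. Since $x\in I_1$, both $|b-b'|$ and $|\omega-\omega'|$ are at most $2|e^{i\omega}-e^{i\omega'}|$. Hence

$$\|F^\sharp\|_2^2\le C\iint_{\mathbb R^3\times\mathbb R^3}\frac{F(t)F(t')}{|t-t'|^2}\,dt\,dt'\le C\|F\|_{3/2}^2 .$$

The last step is the Hardy–Littlewood–Sobolev inequality [15, Theorem 4.3]. Duality between $L^{3/2}$ and $L^3$ gives (7) with $\eta=3$. □

**Corollary 1.** *If $\mathcal T$ contains a neighborhood $U$ as in Proposition 1, then $Q(\mathcal T)\ge c\,\varepsilon^{-\eta}$.*

*Proof.* By (7) and Markov's inequality, the first condition in (5) holds on a subset of $U$ of measure at most $C\varepsilon^\eta$. If $\|g\|_2=0$, then (7) shows that this subset is null. Apply Lemma 3 with the uniform distribution on $U$. □

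### 3.5. Averages over polynomial graphs

When inliers are scarce, the second condition in (5) matters as well. Fix $d\ge2$ and write

$$N=N_d=\sum_{j=0}^d(j+1),\qquad\sigma=\sigma_d=\sum_{j=0}^dj(j+1)=\tfrac{2d}3N>N.$$

Let $V(x_1,\dots,x_N)$ be the determinant obtained by evaluating the $N$ monomials of degree at most $d$ at $N$ points of the plane.

**Lemma 6.** *Every Borel set $A\subset I_1$ satisfies $\int_{A^N}V^2\ge c|A|^{N+\sigma}$.*

*Proof.* Assume $|A|>0$. We first show that

$$\sup_{A^N}|V|\ge c|A|^{\sigma/2}, \tag{10}$$

using the classical placement of interpolation nodes on parallel lines [6].

Write points as $(u,v)$. Let $\ell(u)$ be the length of the vertical section of $A$ at $u$, and let $\Lambda=\sup\ell$. Put $\theta=(d-1)/(d+2)$. We have $\|\ell\|_1=|A|$ and $\|\ell\|_2^2\le\Lambda|A|$. Lemma 4 therefore gives $s>0$ such that $w=|\{\ell>s\}|$ satisfies

$$w\,s^\theta\Lambda^{1-\theta}\ge c|A|.$$

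Choose $u_0$ with $\ell(u_0)\ge\Lambda/2$. Greedily choose $u_1,\dots,u_d\in\{\ell>s\}$ so that $u_0,\dots,u_d$ are at least $w/(4d)$ apart. In the section at $u_i$, choose $d+1-i$ points at least $\ell(u_i)/(4d)$ apart.

Replace each monomial $u^iv^j$ by $v^j\prod_{l<i}(u-u_l)$. This change of basis has determinant 1 and makes the evaluation matrix block triangular. Block $i$ is a univariate Vandermonde matrix of order $d+1-i$, multiplied by $\prod_{l<i}(u_i-u_l)$. Note that

$$\sum_{i=0}^di(d+1-i)=\sum_{i=0}^d\binom{d+1-i}2=\frac\sigma2,\qquad\binom{d+1}2=(1-\theta)\frac\sigma2 .$$

Consequently $|V|\ge c\,(w\,s^\theta\Lambda^{1-\theta})^{\sigma/2}$, which proves (10).

The passage from a supremum to an integral is an instance of a principle of Gressman [11, Theorem 2], and here it is short. Let $\pi_1,\dots,\pi_N$ be an orthonormal basis, in $L^2(A)$, of the polynomials of degree at most $d$. Then $V=\gamma\det(\pi_i(x_j))$ for some number γ, and $\int_{A^N}V^2=N!\,\gamma^2$.

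By Markov's inequality, the set $A'=\{x\in A:\sum_i\pi_i(x)^2\le2N/|A|\}$ has measure at least $|A|/2$. On $(A')^N$, Hadamard's inequality gives $V^2\le\gamma^2(2N/|A|)^N$. Applying (10) to $A'$ yields $\gamma^2\ge c|A|^{N+\sigma}$. □

**Proposition 2.** *If $\mathcal T$ contains an open neighborhood $U$ of the identity in $\mathcal P_d$, where $d\ge2$, then $Q(\mathcal T)\ge c\,p^{-N_d}m^{-\sigma_d}$.*

*Proof.* Evaluation at $N$ points is linear in the $2N$ coefficients of $t$, with determinant $\pm V^2$. As in (8),

$$\int_U\Big(\int_{I_1^N}V^2\prod_{i=1}^Ng_t(x_i)^2\,dx\Big)\,dt\le\|g\|_2^{2N}. \tag{11}$$

By Lemma 6, the inner integral is at least $c\,s^{2N}|\{g_t>s\}|^{N+\sigma}$ for every $s>0$. Suppose that $t$ is exposed. Use Lemma 4 with $\theta=2N/(N+\sigma)<1$, followed by both conditions in (5). The inner integral is then at least

$$c\,\frac{\|g_t\|_1^{2\sigma}}{\|g_t\|_2^{2(\sigma-N)}}\ \ge\ c\,(2m)^{N-\sigma}\|g_t\|_1^{2N}\ >\ c\,(2m)^{N-\sigma}\Big(\frac{\|g\|_2}{8\varepsilon}\Big)^{2N}.$$

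By (11), the exposed set has measure at most $C\varepsilon^{2N}m^{\sigma-N}=Cp^Nm^\sigma$. It is null if $\|g\|_2=0$. Lemma 3 completes the proof. □

## 4. Results

We now combine the bounds, going from the smallest families to larger ones. The model and the standing assumptions $m\ge1600$ and $\varepsilon\le1$ are those of Section 3.1. Every upper bound is attained without adaptivity. Every lower bound holds even for noiseless inliers, and even under the promise $p^\star\in\{p/2,p\}$.

### 4.1. From 2D translations to homographies

**Theorem 1.** *For a classical family with η degrees of freedom,*

$$Q(\mathcal T)=\Theta(\varepsilon^{-\eta}).$$

*When $p^\star\ge p$, the same $O(\varepsilon^{-\eta})$ queries also yield $\hat s$ with $\max_{I_1}|\hat s-t^\star|=O(\varepsilon)$.*

*Proof.* The lower bound is Corollary 1. For the upper bound, take $h=1$ and $\rho=\varepsilon/20$. Then $\rho\ge2\sqrt p$ because $m\ge1600$, so Lemmas 1(a) and 2 apply.

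If $p^\star\ge p$, Lemma 2 gives $|\hat s-t^\star|=O(\varepsilon)$ on a set $A$ of area at least $7/8$. Each coordinate of $\hat s-t^\star$ is a polynomial $q$ of degree at most two, divided by a function that is uniformly bounded and bounded away from zero. The Remez inequality [3] gives $\sup_{I_1}|q|\le C\sup_A|q|$ for all such $q$ and $A$. This proves the last claim. □

When $m$ is constant, the bound is $\Theta(p^{-\eta/2})$. This is $p^{-3}$ for affinities and $p^{-4}$ for homographies, the familiar hypothesis counts of RANSAC. As more matches become available, the optimal count for homographies falls as $p^{-8}k^{-4}$.

### 4.2. Smooth warps

**Theorem 2.** *For every $L\ge2$ there is a constant $C_L$ such that, whenever $m\ge C_Lp^{-1/2}$,*

$$Q(\mathcal C_L)=\Theta(\varepsilon^{-8}).$$

*Proof.* The class $\mathcal C_L$ contains all homographies close to the identity, so Corollary 1 gives the lower bound.

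For the upper bound, let $K=12(L+1)$ and take

$$h=\frac{\varepsilon}{20K},\qquad\rho=Kh^2=\frac{\varepsilon h}{20}=\frac{pm}{400K}.$$

Then $\rho\ge2\sqrt p$ as soon as $m\ge800Kp^{-1/2}$. Apply Lemmas 1(b) and 2. □

The exponent 8 arises in two ways here. In the lower bound, it is the dimension of the homography group. In the upper bound, it counts two offsets at resolution $\varepsilon^2$ and four slopes at resolution ε.

### 4.3. Polynomial warps

**Theorem 3.** *For every fixed $D\ge2$,*

$$Q(\mathcal P_D)=\Theta\Big(\max\Big\{\varepsilon^{-8},\ \max_{2\le d\le D}p^{-N_d}m^{-\sigma_d}\Big\}\Big).$$

*Proof.* The family $\mathcal P_D$ contains a neighborhood of the identity in (6), and it contains $\mathcal P_d$ for each $d\le D$. The lower bound thus follows from Corollary 1 and Proposition 2.

For the upper bound, choose $L$ with $\mathcal P_D\subset\mathcal C_L$. If $m\ge C_Lp^{-1/2}$, use Theorem 2. Otherwise take $h=40/\sqrt m\le1$ and $\rho=2\sqrt p=\varepsilon h/20$. By Lemmas 1(c) and 2,

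$$Q(\mathcal P_D)\le C\prod_{j=0}^D\max\Big(1,\frac1{pm^j}\Big)^{j+1}.$$

The numbers $pm^j$ increase with $j$, and in this case they are at most $C_L^2$ for $j\le2$. Let $d$ be the largest index in $\{2,\dots,D\}$ with $pm^d\le1$, or let $d=2$ if there is none. The product is at most

$$C\prod_{j=0}^d(pm^j)^{-(j+1)}=C\,p^{-N_d}m^{-\sigma_d}.\qquad\square$$

Quadratic warps, for example, have twelve degrees of freedom, and Theorem 3 gives

$$Q(\mathcal P_2)=\Theta\big(\varepsilon^{-8}\max\{1,(pm^2)^{-2}\}\big).$$

For constant $m$ this is $\Theta(\varepsilon^{-12})$, the size of the full net. It drops to $\Theta(\varepsilon^{-8})$ at $m=p^{-1/2}$. Proposition 2 with $d=2$ also applies to $\mathcal C_L$, so the conclusion of Theorem 2 fails whenever $m\sqrt p\to0$.

## 5. Discussion and Future Work

Litman *et al.* separated the estimation of the inlier rate from the search for a model. Measured in statistical queries, the rate is no cheaper than the model for the groups they consider, and a plain net is optimal for both tasks together. For richer families with enough inliers, the rate can be read from a small window at a cost whose exponent does not grow with the number of parameters.

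The main restriction is the query model. Our lower bounds apply to procedures that remain correct when each average is perturbed by one standard error. They do not cover procedures that manipulate individual matches, as minimal sampling and hashing do. Nor do they cover procedures that rely on cancellation among the sampling errors of many exact counts. Such procedures may be faster.

The upper bounds assume uniform source points and outliers, and noise at most $\sqrt p$. The lower bounds remain valid for any noise bounded by 1, but need not be tight there. Determining the complexity for larger noise, and for epipolar constraints, in which a point is matched to a line, remains to be done.
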